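# A Short Convergence Proof for Greedy Coordinate Descent in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy Coordinate Descent (GCD) is a method of Hsieh and Dhillon for least squares non-negative matrix factorization (NMF). It alternates between the two factors and solves each sub-problem only to a fixed relative tolerance $\epsilon$. Their main theorem states that every limit point of GCD is stationary, for any $0<\epsilon<1$. In this paper, we derive the full theorem from two inequalities, both read directly from the inner stopping rule. The proof has no auxiliary lemmas and invokes no other convergence result. It needs neither the formula for a coordinate update nor any estimate of the distance between iterates. The same lines cover both variable selection strategies of GCD, limit points with zero rows or columns, and regularized NMF. They also give an $O(1/T)$ bound on a measure of stationarity.

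## Categories and Subject Descriptors

G.1.6 [Numerical Analysis]: Optimization

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

Non-negative matrix factorization ([9, 8]) represents data as additive combinations of a few non-negative parts. For a non-negative matrix $V\in\mathbb{R}^{m\times n}$ and a positive integer $k$, the least squares version asks for $W\in\mathbb{R}^{m\times k}$ and $H\in\mathbb{R}^{k\times n}$ solving

$$\min_{W,H\ge 0} f(W,H)\equiv\frac12\|V-WH\|_F^2. \tag{1}$$

The problem is non-convex, and the usual guarantee for a solver is that its limit points are stationary.

For exact alternating minimization over $W$ and $H$, this guarantee is due to Grippo and Sciandrone [5]. Coordinate descent methods save time by treating the two sub-problems inexactly. **FastHals** [4] visits the variables cyclically. **GCD**, proposed by Hsieh and Dhillon [6], selects variables by how much they can lower $f$. It leaves a factor once the best available decrease has dropped below a fraction $\epsilon$ of its initial value. Theorem 2 of [6] asserts that the limit points are still stationary, and its proof is deferred to the technical report [7].

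A standard way to prove such a result is to show that neighboring iterates approach the same limit point, and then to collect optimality conditions from each of them. This is awkward for GCD. The usual lower bound on the decrease from an update of size $s$ to $W_{ir}$ is $\frac12(HH^T)_{rr}s^2$, which degenerates as the $r$th row of $H$ tends to zero. Moreover, no cap is placed on the number of inner updates.

In this paper we avoid both issues by following the stopping threshold. Each sequence of inner updates lowers $f$ by at least its own threshold, so the thresholds tend to zero. When GCD switches factors, the old threshold bounds the available decreases in one factor and the new threshold bounds those in the other. Both bounds hold at the same point, so a single passage to the limit finishes the proof.

Section 2 describes GCD, and Section 3 contains the whole proof. Section 4 compares it with earlier arguments and credits the ideas it shares with them. Section 5 draws two consequences for implementation, and Section 6 concludes.

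## 2. GREEDY COORDINATE DESCENT FOR LEAST SQUARES NMF

### 2.1 Updating one variable

We list the entries of $(W,H)$ as a single vector $x\ge0$, and write $x[j\leftarrow a]$ for $x$ with its $j$th entry replaced by $a$. An *update* of variable $j$ replaces $x_j$ by a minimizer of $f(x[j\leftarrow a])$ over $a\ge 0$. A minimizer exists because this function of $a$ is either a strictly convex quadratic or a constant. The update lowers $f$ by the *gain*

$$D_j(x)\equiv f(x)-\min_{a\ge0}f(x[j\leftarrow a])\ \ge 0. \tag{2}$$

The gains are the entries of the matrices $D^W$ and $D^H$ in [6].

A point $x\ge0$ is *stationary* if it satisfies the KKT conditions

$$\partial_j f(x)\ge0\quad\text{and}\quad x_j\,\partial_j f(x)=0\qquad\text{for all } j. \tag{3}$$

Equivalently, the projected gradient of [6, Section 5.2] vanishes at $x$.

### 2.2 Selecting variables

We call a complete sequence of inner updates on one factor a *phase*. Phase $t$ takes $x^t$ to $x^{t+1}$, so the outer iterates are

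$$x^0=(W^0,H^0),\quad x^1=(W^1,H^0),\quad x^2=(W^1,H^1),\quad\dots$$

Let $B_t$ index the entries of $W$ when $t$ is even, and the entries of $H$ when $t$ is odd. Algorithm 1 states the method with the choice of variable left open. Its threshold $\tau_t$ is the quantity $\epsilon p^{\text{init}}$ of [6].

---

**Algorithm 1** GCD with an arbitrary selection strategy

---

- Given: $x^0\ge0$ and $0<\epsilon<1$
- For $t=0,1,2,\dots$
  1. Set $x\leftarrow x^t$ and $\tau_t\leftarrow\epsilon\max_{j\in B_t}D_j(x^t)$.
  2. If $\tau_t>0$: while some $j\in B_t$ has $D_j(x)\ge\tau_t$, choose such a $j$ and update it.
  3. Set $x^{t+1}\leftarrow x$.

---

Since $f\ge0$, the loop in Step 2 ends after at most $f(x^t)/\tau_t$ updates. If $\tau_t=0$, no variable of the current factor can be improved, and the phase is understood to be empty.

Both strategies of [6, Section 2.2] are instances of Algorithm 1.

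- The *heap-based* strategy always chooses a variable of largest gain in $B_t$.
- The *row-based* strategy visits the rows of $W$ in turn. Within a row it updates a variable of largest gain until all gains in that row are below $\tau_t$. For fixed $H$, the objective is a sum of terms that each involve one row of $W$, so work on later rows does not alter the gains of a finished row. Hence the sweep ends with all gains in $B_t$ below $\tau_t$, as Step 2 requires. The columns of $H$ are handled in the same way.

(The pseudocode in [6] prints the exit test as the condition of its while loop. We follow the definition in the text of that paper, namely its conditions (16) and (17).)

## 3. CONVERGENCE TO STATIONARY POINTS

The following statement contains Theorem 2 of [6], because $\{(W^i,H^i)\}$ is the subsequence $\{x^{2i}\}$.

**Theorem 1**

*For any $x^0\ge0$ and any $0<\epsilon<1$, every limit point of the sequence $\{x^t\}$ generated by Algorithm 1 is a stationary point of (1).*

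**Proof.** If $\tau_t>0$, then phase $t$ makes at least one update, since its largest initial gain is $\tau_t/\epsilon>\tau_t$. Each of its updates lowers $f$ by at least $\tau_t$. Thus

$$\tau_t\le f(x^t)-f(x^{t+1}), \tag{4}$$

which also holds when $\tau_t=0$. Summing gives $\sum_t\tau_t\le f(x^0)$, so $\tau_t\to0$.

For $t\ge1$, every index $j$ lies in $B_{t-1}$ or in $B_t$. In the first case $D_j(x^t)\le\tau_{t-1}$, because phase $t-1$ stopped at $x^t$. In the second case $D_j(x^t)\le\tau_t/\epsilon$, by the definition of $\tau_t$. Hence, for every $j$ and every $a\ge0$,

$$f(x^t)-f(x^t[j\leftarrow a])\ \le\ D_j(x^t)\ \le\ \tau_{t-1}+\tau_t/\epsilon. \tag{5}$$

Fix $j$ and $a$, and let $t\to\infty$ along a subsequence with $x^t\to x^*$. Then $x^*\ge 0$, and by continuity (5) becomes $f(x^*)\le f(x^*[j\leftarrow a])$. So $x^*_j$ minimizes the differentiable function $a\mapsto f(x^*[j\leftarrow a])$ on $[0,\infty)$. Its derivative there is therefore non-negative, and is zero if $x^*_j>0$. This is (3). ∎

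The proof uses only that the objective is non-negative and differentiable, and that its one-variable minima are attained. These properties persist when we add the L1 penalty $\rho_1\sum_{i,r}W_{ir}+\rho_2\sum_{r,l}H_{rl}$ or the L2 penalty $\rho_1\|W\|_F^2+\rho_2\|H\|_F^2$, with $\rho_1,\rho_2\ge0$. Indeed, each one-variable function is then a polynomial bounded below on $[0,\infty)$, so it attains its minimum there. Theorem 1 and its proof thus apply unchanged to regularized NMF, with gains computed from the regularized objective.

## 4. RELATIONS WITH OTHER CONVERGENCE PROOFS

The algorithm and the theorem are due to Hsieh and Dhillon [6], as are the observations that each phase is finite and that the rows do not interact. What we contribute is the proof in Section 3. We were unable to consult the appendix of [7], so we cannot compare the two proofs line by line or exclude an overlap. We know of no other proof of the full theorem. The comparisons below are with the closest arguments for related methods.

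### 4.1 Proofs for two-block methods

With two blocks, the iterate between two phases is both the output of one sub-problem and the input of the other. This classical observation underlies the two-block theorem of Grippo and Sciandrone [5], and we borrow it in (5). In [5] the finished block is exactly optimal, so that theorem does not apply to GCD.

Inexact versions impose conditions that GCD does not. Bonettini [2] takes a bounded number of projected gradient steps in each block, with a line search. Wu and Xu [12, Theorem 3] use greedy coordinate descent on the NMF sub-problems, and state stationarity under the hypothesis that the inner tolerances tend to zero. In our proof, inequality (4) shows that the thresholds tend to zero on their own. This one fact handles both the finished block and the next one, so no line search or separate descent lemma is needed.

### 4.2 Proofs for greedy methods

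Passing to the limit in an inequality against a fixed competitor is also a standard device. It appears in the analysis of the Gauss–Seidel method [1], and in the analysis of maximum block improvement by Chen, He, Li and Zhang [3, Theorem 3.1]. The latter method selects the best improvement among all blocks at every step. GCD does not do so: it never compares gains in $W$ with gains in $H$, and its row-based version is not globally greedy even within one factor. Our proof requires no greedy choice at all, only that each selected variable clears the threshold.

### 4.3 Proofs for cyclic methods

A cyclic method optimizes different variables at different iterates, so its analysis must show that these iterates share a limit point. The classical proof [1] does this through strict convexity of the sub-problems. That is why the result for cyclic descent in [6, Theorem 3] assumes that the limiting $W$ has no zero column and the limiting $H$ has no zero row. Vandaele et al. [11, Theorem 1] give an argument for symmetric NMF that, like ours, works with function values and continuity, but they assume that the whole sequence converges. Since (5) controls all variables at one iterate, we need neither this step nor either assumption.

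## 5. CONSEQUENCES FOR IMPLEMENTATION

Nothing in this section is needed for Theorem 1. We write $\Delta(x)\equiv\max_j D_j(x)$ for the largest gain in either factor. Since $f$ is convex in each variable, $\Delta(x)=0$ exactly when $x$ is stationary.

### 5.1 An outer stopping condition

Inequality (5) bounds $\Delta(x^t)$ by two thresholds that GCD already computes, so it can serve as an outer stopping test. The next result bounds the number of phases needed to pass such a test.

**Corollary 2**

*For either strategy of [6] and every $T\ge1$,*

$$\min_{1\le t\le T}\Delta(x^t)\ \le\ \min_{1\le t\le T}\left(\tau_{t-1}+\tau_t/\epsilon\right)\ \le\ \frac{(1+\epsilon)f(x^0)}{T}.$$

**Proof.** The first inequality follows from (5). For the second, note that a non-empty phase contains an update of gain $\tau_t/\epsilon$. For the heap-based strategy, this is the first update. For the row-based strategy, it is the first update in a row (or column) holding the largest initial gain, since the gains there do not change before its turn. So (4) improves to $\tau_t/\epsilon\le f(x^t)-f(x^{t+1})$. Summing gives $\sum_{t=1}^T(\tau_{t-1}+\tau_t/\epsilon)\le(1+\epsilon)f(x^0)$. ∎

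### 5.2 Rescaling the factors

Like the original theorem, Theorem 1 does not assert that a limit point exists. The familiar practice of balancing the factors (see, e.g., [12]) provides one. We call $(WS,S^{-1}H)$ a *rescaling* of $(W,H)$ if $S$ is diagonal with positive diagonal entries.

**Corollary 3**

*There are rescalings $y^t$ of the iterates $x^t$ such that $\{y^t\}$ is bounded and all of its limit points are stationary points of (1).*

**Proof.** Let $w_r$ be the $r$th column of $W$ and $h_r$ the $r$th row of $H$ at some iterate. As in [11, Section 4], non-negativity and descent give

$$\|w_r\|\,\|h_r\|=\|w_rh_r\|_F\le\|WH\|_F\le M\equiv\|V\|_F+\sqrt{2f(x^0)}.$$

If both vectors are nonzero, scale them to have equal norms. If exactly one is nonzero, scale it to have norm one. All these norms are then at most $\max(1,\sqrt M)$, so $\{y^t\}$ is bounded.

A rescaling preserves $f$, and it maps each half-line $\{x[j\leftarrow a]:a\ge0\}$ onto the corresponding half-line through the rescaled point. Hence $D_j(y^t)=D_j(x^t)$, and (5) holds with $y^t$ in place of $x^t$. The last paragraph of the proof of Theorem 1 now applies to $\{y^t\}$. ∎

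## 6. DISCUSSION AND CONCLUSIONS

The convergence theorem for GCD rests on two facts: the thresholds are summable, and two consecutive thresholds bound every gain at the iterate between them. The quadratic structure of (1) makes the method fast, but the proof of Theorem 1 does not use it. Any cheaper strategy for finding variables above the threshold therefore keeps the same guarantee.

The argument does rely on having two factors, since two consecutive phases must cover all the variables. For general objectives with three blocks, even exact cyclic minimization can have non-stationary limit points [10]. An extension to tensor factorization would thus need to use more about the objective.
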